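# SHARP LIMITS ON THE PERFORMANCE AND MONOTONE LINEAR PROGRAMS AS STABILITY TESTS FOR RE-ENTRANT LINES

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Meyn showed that a Markovian re-entrant line is stable under all stationary non-idling policies if its Performance LP is bounded. They also introduced a relaxation, the Monotone LP, whose boundedness persists at all smaller arrival rates. We determine exactly how much these two tests can lose on lines with $S\ge 2$ machines.

Both LPs are bounded when the loads of the machines add up to less than one. This elementary guarantee is sharp. For every vector of loads in $(0,1)^S$ with sum larger than one, we construct a line whose Performance LP is unbounded at these loads, although all its stationary non-idling policies are stable at every arrival rate within capacity.

The Performance LP can underestimate the stable arrival rate by a factor arbitrarily close to $S$. On other lines, the Monotone LP loses a factor arbitrarily close to $S$ against the Performance LP. Neither factor can exceed $S$. In particular, the dual Drift LP can be feasible and yet have no non-negative solution.

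Boundedness of the Performance LP is not monotone in the arrival rate. Above load factor $1/S+\epsilon$, it can be confined to a narrow window around any prescribed load factor.

Finally, the factor $S$ is also sharp for the Performance LP of the Last Buffer First Serve policy.

## 1 Introduction

Bertsimas, Paschalidis and Tsitsiklis [1] and Kumar and Kumar [2] introduced linear programs that bound the mean number of parts in a queueing network. Kumar and Meyn [3] used linear programming to search for a quadratic Lyapunov function $x^TQx$ with non-negative coefficients. In [4] they joined the two methods. The dual of the Performance LP is a Drift LP in which $Q$ has no sign restrictions, and boundedness of the Performance LP implies that every stationary non-idling policy is stable. They also introduced the Monotone LP, whose dual restores some of the sign restrictions.

The quadratic test is known to have limitations. It is reported in [4] to fail for the system of Dai and Wang [5] at load factors near one. Piecewise linear Lyapunov functions were developed as an alternative by Botvich and Zamyatin [6], Dai and Weiss [7], and Down and Meyn [8]. They are exact for two-station fluid networks; see Bertsimas, Gamarnik and Tsitsiklis [9] and Dai and Vande Vate [10]. Humes, Ou and Kumar [11] gave LPs which treat all arrival rates within capacity at once.

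To our knowledge, this literature leaves three questions unanswered. How early can the Performance LP fail on a line that is stable up to capacity? Is anything gained by allowing negative entries in $Q$? (The concluding remarks of [4] report a non-negative solution in every feasible example that was tried.) Can the Performance LP be bounded at one arrival rate and unbounded at a smaller one?

Our results are listed below. All lines have Poisson arrivals, exponential services and $S\ge2$ machines. Except in (vi), the LPs are those for the class of all non-idling policies.

- (i) There is a line with two machines and four buffers whose Performance LP is bounded at arrival rate $1/13$ and unbounded at $1/14$. At the former rate, every solution of the Drift LP has a negative entry (Theorem 2).

- (ii) The Performance and Monotone LPs are bounded if the sum of the machine loads is below one (Theorem 1). For every vector of loads in $(0,1)^S$ with sum above one, there is a line with $10S$ buffers and these loads whose Performance LP is unbounded. This line is stable under all stationary non-idling policies, at all arrival rates within capacity (Theorem 7).

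- (iii) For every $\epsilon>0$, there is a line whose Performance LP is bounded at all load factors below one, while its Monotone LP is unbounded from load factor $1/S+\epsilon$ onwards. In that range the Drift LP has no non-negative solution (Theorem 8).

- (iv) For every $\rho^*\in(0,1)$ and $\epsilon>0$, there is a line, stable as in (ii), whose Performance LP is bounded at load factor $\rho^*$. It is unbounded at every load factor in $[1/S+\epsilon,1)$ that differs from $\rho^*$ by at least $\epsilon$ (Theorem 9).

- (v) Consequently, the worst-case loss in arrival rate of the Performance LP against true stability is exactly a factor $S$. So is that of the Monotone LP against the Performance LP (Theorem 10).

- (vi) The Last Buffer First Serve policy is stable in every line within capacity [7]. Nevertheless, for every $\epsilon>0$, there is a line with $2S$ buffers on which its Performance LP is unbounded from load factor $1/S+\epsilon$ onwards (Theorem 11).

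Dumas [12] and Dai, Hasenbein and Vande Vate [13] have shown that stability regions themselves need not be monotone. The phenomenon in (iv) is different, since the line is stable throughout and only the verdict of the LP changes.

Very fast operations have been used to destabilize networks at least since Lu and Kumar [14]. We use them to defeat the LP while preserving stability. If a part runs very quickly through a sequence of machines just before visiting them in earnest, then the symmetry of $Q$ forces the Drift LP to add up their loads (Theorem 5).

## 2 The Re-Entrant Line and Its Linear Programs

We use the model of [4]. Parts arrive in a Poisson stream of rate $\lambda>0$ and pass through buffers $1,\dots,L$ in order. Buffer $i$ is served by machine $\sigma(i)\in\{1,\dots,S\}$, with independent exponential service times of mean $m_i=1/\mu_i$. Service is preemptive, and every machine is visited. The *load* of machine $s$ is $\rho_s:=\lambda\sum_{\{i:\sigma(i)=s\}}m_i$, and the *load factor* is $\rho:=\max_s\rho_s$. The arrival rate is *within capacity* if $\rho<1$. We consider the LPs only at such rates.

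An *allocation* is a vector $w\ge0$ with $u_s:=\sum_{\{i:\sigma(i)=s\}}w_i\le1$ for all $s$. It gives the vector $x$ of buffer levels the mean velocity $\nu(w)$, where
$$\nu_1(w)=\lambda-\mu_1w_1,\qquad \nu_i(w)=\mu_{i-1}w_{i-1}-\mu_iw_i\quad(i\ge2).$$
A stationary non-idling policy chooses $w$ as a function of $x$, serves only non-empty buffers, and has $u_s=1$ at every non-empty machine. As in [4], *stable* means having a finite first moment. We write $|x|=\sum_i|x_i|$.

The *Performance LP* maximizes $\sum_j\bar x_j$ over $\bar x_j$ and $z_{ij}\ge0$, subject to two groups of constraints. The first is
$$\sum_{\{i:\sigma(i)=s\}}z_{ij}\le\bar x_j\ \text{ for all } s,j,\quad\text{with equality if }s=\sigma(j).$$
For the second, put $\mu_0z_{0j}:=\lambda\bar x_j$ and
$$D_{ij}:=\mu_{i-1}z_{i-1,j}-\mu_iz_{ij}+\mu_{j-1}z_{j-1,i}-\mu_jz_{ji}.$$
The constraints are
$$D_{jj}=-2\lambda,\qquad D_{j,j+1}=\lambda,\qquad D_{ij}=0\ \text{ for } j\ge i+2. \tag{1}$$
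This LP is feasible within capacity ([4], Theorem 3 and Section 5). Hence it is bounded if and only if its dual, the *Drift LP*, is feasible. By Theorem 5 of [4], the dual constraints ask for a symmetric matrix $Q=[q_{ij}]$ such that, with $q_{L+1,j}:=0$,
$$\lambda q_{1j}+\max_{\{i:\sigma(i)=\sigma(j)\}}\mu_i(q_{i+1,j}-q_{ij})+\sum_{s\ne\sigma(j)}\Big[\max_{\{i:\sigma(i)=s\}}\mu_i(q_{i+1,j}-q_{ij})\Big]^+\le-1 \tag{2}$$
for $1\le j\le L$. Equivalently, $\sum_iq_{ij}\nu_i(w)\le-1$ for every allocation with $u_{\sigma(j)}=1$. Since $Q$ can be scaled, it is enough to make the left sides negative.

The *Monotone LP* replaces the corresponding equalities in (1) by $D_{jj}\ge-2\lambda$, $D_{j,j+1}\ge0$, and $D_{1j}\ge0$ for $j\ge3$. It is a relaxation, and so is feasible. By duality, it is bounded if and only if (2) has a solution with
$$q_{jj}\ge0,\qquad q_{j,j+1}\ge0,\qquad q_{1j}\ge0\qquad\text{for all }j. \tag{3}$$
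The LP of [3] requires all entries of $Q$ to be non-negative, as does the dual of the Finite Time LP of [4].

The familiar total work argument gives a guarantee for all these tests. Let $f_j:=\sum_{i\ge j}m_i$ and $Q:=ff^T$. The left side of (2) is then $f_j(\sum_s\rho_s-1)$, which proves the following.

**Theorem 1** *If $\sum_s\rho_s<1$, and in particular if $\rho<1/S$, then (2) has a non-negative solution. The Performance LP and the Monotone LP are then bounded.*

## 3 Negative Entries and Non-Monotonicity: A Four Buffer Example

We begin with an example that can be checked by hand.

**Theorem 2** *Consider the line with route $1,2,1,2$ and $(m_1,m_2,m_3,m_4)=(7,1,5,10)$. Its Performance LP is unbounded at $\lambda=1/14$ and bounded at $\lambda=1/13$. At $\lambda=1/13$, every solution of (2) has a negative entry in its first row, and the Monotone LP is unbounded.*

**Proof.** Let $\lambda=1/14$, and describe an allocation by $\phi_i:=\mu_iw_i/\lambda$. Then $u_1=(7\phi_1+5\phi_3)/14$ and $u_2=(\phi_2+10\phi_4)/14$. Each row below gives an allocation with $u_{\sigma(j)}=1$, and the inequality that (2) then implies.

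| $j$ | $\phi$ | consequence |
|---|---|---|
| 2 | $(1,\ 1,\ 0,\ 13/10)$ | $10q_{23}-13q_{24}<0$ |
| 3 | $(1,\ 7/5,\ 7/5,\ 0)$ | $35q_{34}-10q_{23}<0$ |
| 4 | $(1,\ 56/69,\ 91/69,\ 91/69)$ | $13q_{24}-35q_{34}<0$ |

The three left sides add up to zero, so (2) is infeasible.

Now let $\lambda=1/13$. Put $f:=(12,5,5,0)^T$, $g:=(11,11,10,10)^T$, and
$$Q:=63(2f-g)(2f-g)^T+25ff^T+gg^T.$$
We have $f^T\nu(w)=-\frac1{13}+(1-u_1)$ and $g^T\nu(w)=-\frac2{13}+(1-u_2)$. The columns of $Q$ are
$$1938f-808g,\qquad -f+74g,\qquad 125f+10g,\qquad -1260f+640g.$$
The left sides of (2) are therefore $-\frac{322}{13}$, $-\frac{147}{13}$, $-\frac{15}{13}$ and $-\frac{20}{13}$. Thus $Q$ is feasible.

Finally, a solution at $1/13$ with a non-negative first row would also be a solution at $1/14$. □

## 4 A Class of Stable Systems: Shuttle Lines

From now on $S\ge2$. A *lap* consists of $2S$ buffers: an *outward* pass through machines $1,2,\dots,S$, followed by a *return* pass through $S,S-1,\dots,1$. A *shuttle line* is a sequence of laps, with service times specified as follows.

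Machine $s$ has a *speed* $v_s>0$. Buffer $i$ carries an amount of *work* $a_i$, and $m_i=a_i/v_{\sigma(i)}$. Lap $\ell$ has a *size* $t_\ell>0$, with $\sum_\ell t_\ell=1$, and a *tilt* $\theta_\ell\in(0,1/S)$. In this lap the work at machine $s$ is
$$t_\ell(1-\theta_\ell s)\ \text{ on the outward pass},\qquad t_\ell\theta_\ell s\ \text{ on the return pass}.$$
In the first lap only, the outward work at machine $s$ is increased by $c(S-s)$, where $c\ge0$.

The total work of a part at machine $s$, and the *spare speed* of that machine, are
$$T_s:=1+c(S-s),\qquad d_s=d_s(\lambda):=v_s-\lambda T_s=v_s(1-\rho_s).$$
Let $G$ be the $S\times L$ matrix of remaining work, $G_{sj}:=\sum_{\{i\ge j:\sigma(i)=s\}}a_i$, and let $G_j$ be its $j$-th column. Then
$$(G\nu(w))_s=-d_s+v_s(1-u_s). \tag{4}$$
The last buffer is at machine 1, so $G_{1j}\ge a_L>0$ for all $j$.

Let $\Delta$ be the Laplacian of the path $1,\dots,S$. That is, $(\Delta y)_s:=\sum_r(y_s-y_r)$, where $r$ ranges over the machines with $|r-s|=1$. We claim that if buffer $j$ is in lap $\ell$ and $s\ne\sigma(j)$, then
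$$(\Delta G_j)_s\le0,\qquad\text{and moreover }(\Delta G_j)_s\le-t_\ell\theta_\ell\text{ if }s=1. \tag{5}$$
To verify this, put
$$R:=\sum_{\ell'>\ell}t_{\ell'},\qquad U_s:=R+t_\ell\theta_\ell s,\qquad P_s:=R+t_\ell+c(S-s)1(\ell=1).$$
During lap $\ell$, the remaining work at machine $s$ takes in turn the values $P_s>U_s>R$. There are three cases.

- Let $s<\sigma(j)$. Then $G_{sj}=U_s$, and $G_{rj}\ge U_r$ at each neighbor $r$ of $s$. So $(\Delta G_j)_s\le(\Delta U)_s$. The latter is $-t_\ell\theta_\ell$ for $s=1$, and $0$ for $1<s<S$.
- Let $s>\sigma(j)$, with $j$ on the outward pass. Then $G_j$ agrees with $P$ at $s$ and its neighbors. Since $P$ is affine and non-increasing, $(\Delta P)_s\le0$ for $s>1$.
- Let $s>\sigma(j)$, with $j$ on the return pass. Then $G_{sj}=R$ is a smallest entry of $G_j$.

This proves (5). Now choose $K\ge T_1/\min_\ell t_\ell\theta_\ell$, and set
$$C:=K\Delta+e_1e_1^T,$$
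where $e_1$ is the first unit vector. The matrix $C$ is positive definite, its off-diagonal entries are non-positive, and $\sum_s(Cy)_s=y_1$ for all $y$. By (5) and $G_{1j}\le T_1$,
$$(CG_j)_s\le0\quad\text{for all }s\ne\sigma(j). \tag{6}$$

Property (5) bounds the remaining work of an empty machine by the average over its neighbors. Comparisons of this kind underlie the piecewise linear functions of [6, 7, 8]. Here the symmetry of $\Delta$ also supplies a quadratic function when the spare speeds coincide.

**Theorem 3** *Consider a shuttle line with $\rho<1$.*

*(i) Every stationary non-idling policy is stable, and has a geometrically converging exponential moment.*

*(ii) If $d_1=\dots=d_S$, then the Performance LP is bounded.*

**Proof.** We start with (ii). Take $Q:=G^TCG$, fix $j$, and put $h:=CG_j$. If $u_{\sigma(j)}=1$, then (4) and (6) give
$$\sum_iq_{ij}\nu_i(w)=-d_1\sum_sh_s+\sum_{s\neq\sigma(j)}h_sv_s(1-u_s)\le-d_1G_{1j}<0.$$
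So a multiple of $Q$ satisfies (2).

For (i), define
$$\Phi(x):=\min\{y^TCy:\ y\ge Gx\}.$$
Fix a state $x$, let $y$ be the minimizer, and put $h:=Cy$. By optimality, $h\ge0$, and $h_s=0$ unless $y_s=(Gx)_s$.

Suppose machine $s$ is empty and $y_s=(Gx)_s$. Then $(CGx)_s\le0$ by (6), and $(C(y-Gx))_s\le0$ by the signs of the off-diagonal entries. So $h_s\le0$. It follows that $h_s=0$ at every empty machine. Under a non-idling policy, (4) therefore gives
$$h^TG\nu(w)=-\sum_sh_sd_s\le-y_1\min_sd_s\le-a_L|x|\min_sd_s .$$

Let $x'$ be the next state of the uniformized chain. The vector $y+G(x'-x)$ is admissible in the definition of $\Phi(x')$, and $x'-x$ is bounded. Expanding the quadratic form, we obtain constants $\delta>0$ and $b<\infty$ with
$$E[\Phi(x')\mid x]\le\Phi(x)-\delta|x|+b\quad\text{for all }x.$$

Put $W:=\Phi^{1/2}$. The triangle inequality for the norm $(y^TCy)^{1/2}$ shows that $W$ is Lipschitz. Also $W(0)=0$ and $W(x)\ge y_1\ge a_L|x|$. By Jensen's inequality, for $x\neq 0$,
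$$E[W(x')\mid x]\le W(x)-\frac{\delta|x|-b}{2W(x)}.$$
Thus $W$ has bounded increments, and its drift is below a negative constant outside a finite set. These two properties give geometric ergodicity with respect to $\exp(\kappa W)$ for some $\kappa>0$; see Theorem 16.3.1 of Meyn and Tweedie [15], and Theorem 7 of [4]. □

## 5 Instantaneous Operations and Weak Solutions of the Drift LP

We will prove infeasibility of (2) by letting some service times tend to zero. This section applies to arbitrary routes.

Suppose $\rho<1$ and $Q$ satisfies (2). Define
$$\gamma_j:=\min_{\{i:\sigma(i)=\sigma(j)\}}\mu_i(q_{ij}-q_{i+1,j}),\qquad \beta_{sj}:=\Big[\max_{\{i:\sigma(i)=s\}}\mu_i(q_{i+1,j}-q_{ij})\Big]^+\quad(s\ne\sigma(j)).$$
Then, for all $i$ and $j$,
$$q_{ij}-q_{i+1,j}\ge\begin{cases}m_i\gamma_j,&\sigma(i)=\sigma(j),\\-m_i\beta_{\sigma(i),j},&\sigma(i)\ne\sigma(j),\end{cases} \tag{7}$$
$$\lambda q_{1j}+\sum_{s\ne\sigma(j)}\beta_{sj}\le\gamma_j. \tag{8}$$
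Summing (7) over $i$ and substituting in (8) yields
$$\sum_{s\ne\sigma(j)}(1-\rho_s)\beta_{sj}\le(1-\rho_{\sigma(j)})\gamma_j. \tag{9}$$
In particular $\gamma_j\ge0$.

These inequalities still make sense when some $m_i$ vanish. Consider data with $m_i\ge0$, $\lambda>0$, and $0<\rho_s\le1$ for all $s$. We call a symmetric $Q$ a *weak solution* if (7) and (8) hold for some $\gamma_j\ge0$ and $\beta_{sj}\ge0$. A weak solution also satisfies (9).

Call $j$ *null* if column $j$ of $Q$, and hence row $j$, is zero. The index $L+1$ is null by convention. The *segment* $[k,k')$ is the set of buffers $k,\dots,k'-1$.

**Theorem 4** *Fix a route, and data $(m,\lambda)$ as above.*

*(i) Suppose $(m,\lambda)$ is a limit of data with positive service times and $\rho<1$, for each of which (2) is feasible. Then it has a nonzero weak solution. If the solutions of (2) satisfy (3), the weak solution can be chosen to satisfy (3).*

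*Every weak solution has the following properties.*

*(ii) $\lambda q_{kj}\le\gamma_j$ for all $k,j$.*

*(iii) If $\gamma_j=0$, and $\rho_s<1$ for all $s\ne\sigma(j)$, then $j$ is null.*

*(iv) Let $A_s$ be the total mean service time at machine $s$ in a segment $[k,k')$. Suppose that $q_{kj}\le q_{k'j}$, and that for all $s\ne\sigma(j)$,*
$$\rho_s<1\qquad\text{and}\qquad A_{\sigma(j)}>\frac{1-\rho_{\sigma(j)}}{1-\rho_s}A_s .$$
*Then $j$ is null.*

**Proof.** (i) Scale each solution so that $\max|q_{ij}|=1$. This preserves (3), (7) and (8). Machine $\sigma(j)$ has a buffer $i$ whose service time has a positive limit, and $0\le\gamma_j\le2/m_i$. By (8), $0\le\beta_{sj}\le\gamma_j+\lambda$. All the variables are thus bounded, and we take a convergent subsequence.

(ii) Summing (7) over $i<k$, and using $\gamma_j\ge0$, gives
$$\lambda q_{kj}\le\lambda q_{1j}+\sum_{s\ne\sigma(j)}\rho_s\beta_{sj}.$$
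By (8), the right side is at most $\gamma_j$.

(iii) By (9), all $\beta_{sj}$ vanish. By (7), $q_{kj}$ is then non-increasing in $k$, and so $q_{kj}\ge q_{L+1,j}=0$. By (ii), $q_{kj}\le0$.

(iv) Let $\alpha:=\max_{s\ne\sigma(j)}A_s/(1-\rho_s)$. Summing (7) over the segment and using (9),
$$0\ge q_{kj}-q_{k'j}\ge A_{\sigma(j)}\gamma_j-\sum_{s\ne\sigma(j)}A_s\beta_{sj}\ge\big(A_{\sigma(j)}-\alpha(1-\rho_{\sigma(j)})\big)\gamma_j .$$
The coefficient of $\gamma_j$ is positive. So $\gamma_j=0$, and (iii) applies. □

We now come to the step in which the sum of the loads appears. Suppose that the last $N$ operations of the route are immediately preceded by an instantaneous copy of themselves. That is, with $i_k:=L-2N+k$ and $j_k:=L-N+k$,
$$\sigma(i_k)=\sigma(j_k),\qquad m_{i_k}=0<m_{j_k},\qquad\text{for }1\le k\le N. \tag{10}$$

Let $Q$ be a weak solution. Applying (7) in column $i_k$ at row $j_k$ gives
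$$q_{j_k,i_k}\ge m_{j_k}\gamma_{i_k}+q_{j_k+1,i_k}.$$
For $k=N$ the last term is zero. For $k<N$ we use symmetry, and then (7) in column $j_{k+1}$ at row $i_k$, where the service time is zero:
$$q_{j_k+1,i_k}=q_{i_k,j_{k+1}}\ge q_{i_{k+1},j_{k+1}}=q_{j_{k+1},i_{k+1}}.$$
Chaining these inequalities, we get
$$q_{j_1,i_1}\ge\sum_{k=1}^Nm_{j_k}\gamma_{i_k}. \tag{11}$$

On the other hand, (7) shows that column $i_1$ is non-increasing from row $i_1$ to row $j_1$. By symmetry and Theorem 4(ii),
$$\lambda q_{j_1,i_1}\le\lambda q_{i_k,i_1}=\lambda q_{i_1,i_k}\le\gamma_{i_k}\quad\text{for every }k. \tag{12}$$
Together, (11) and (12) give
$$\sum_k\lambda m_{j_k}\gamma_{i_k}\le\min_k\gamma_{i_k}.$$
If $\lambda\sum_km_{j_k}>1$, the minimum must be zero, and then so must every term on the left. We have proved the following.

**Theorem 5** *Suppose (10) holds and $\lambda\sum_{k=1}^Nm_{j_k}>1$. Then every weak solution has $\gamma_{i_k}=0$ for $1\le k\le N$.*

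## 6 The Shuttle Line With Five Laps

Fix speeds $v_s$, a number $c\ge0$, and $\theta\in(0,\frac1{2S})$. For $0<\eta<1/3$, let $\mathcal L_\eta$ be the shuttle line with five laps, of sizes and tilts
$$(t_\ell)=\Big(\eta,\ \eta,\ \eta,\ \frac{1-3\eta}2,\ \frac{1-3\eta}2\Big),\qquad(\theta_\ell)=(\theta,\ \theta,\ \theta,\ 2\theta,\ \theta).$$
It has $10S$ buffers, and its loads and spare speeds do not depend on $\eta$. Let $\mathcal L_0$ denote the limiting data as $\eta\to0$. In $\mathcal L_0$, laps 2 and 3 are an instantaneous copy of laps 4 and 5.

Call an arrival rate *ordered* if its spare speeds satisfy
$$d_1>d_2>\dots>d_S>0\qquad\text{and}\qquad2\theta Sd_1\le d_S.$$

**Theorem 6** *Let $Q$ be a weak solution for $\mathcal L_0$ at a rate $\lambda$ with $\rho\le1$ and $\lambda\sum_s1/v_s>1$. Then $Q=0$ in each of the following cases.*

*(a) The rate $\lambda$ is ordered.*

*(b) $d_1=\dots=d_S>0$, and $q_{j,j+1}\ge0$ for all $j<L$.*

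*(c) $d_1<d_s$ for all $s>1$, and some rate $\lambda'>0$ is ordered.*

**Proof.** Let $k_0$ be the first buffer of lap 2. It is at machine 1. Laps 4 and 5 have total mean service time $\sum_s1/v_s$, so Theorem 5 with $N=4S$ gives $\gamma_{k_0}=0$. In all three cases $d_s>0$ for $s>1$. By Theorem 4(iii), $k_0$ is null.

We next restate Theorem 4(iv) in terms of work. If a segment carries work $B_r$ at each machine $r$, its condition for a buffer at machine $s$ becomes
$$d_r>0\quad\text{and}\quad B_s>\frac{d_s}{d_r}B_r\qquad\text{for all }r\ne s. \tag{13}$$
In particular, if (13) holds for a segment $[k,k')$ with $k$ and $k'$ null, then all buffers of machine $s$ are null. We then say that machine $s$ is null.

*Machine $S$ is null in case (a).* The segment $[k_0,L+1)$ has $B_r=1$ for all $r$. Since $d_S$ is the unique smallest spare speed, (13) holds with $s=S$.

*Machine $S$ is null in case (b).* Let $j$ be the return buffer of machine $S$ in lap 5. The segment $[k_0,j+1)$ has $B_S=1$, and $B_r=1-\theta r/2$ for $r<S$. Also $q_{k_0,j}=0\le q_{j+1,j}$. By Theorem 4(iv), $j$ is null. The segment $[j,L+1)$ now has null ends. It has $B_r=\theta r/2$, so (13) holds with $s=S$.

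*All machines are null in cases (a) and (b).* In both cases the $d_s$ are positive and non-increasing, and $2\theta Sd_1\le d_S$. Suppose machine $s+1$ is null. Let $k$ be its return buffer in lap 4, and $k'$ its outward buffer in lap 5. The segment $[k,k')$ carries the work
$$B_r=\frac{1+\theta r}2\ \ (r\le s),\qquad B_{s+1}=\theta(s+1),\qquad B_r=0\ \ (r>s+1).$$
For $r<s$ we have $(d_s/d_r)B_r\le B_r<B_s$. Also
$$\frac{d_s}{d_{s+1}}B_{s+1}\le\frac{\theta Sd_1}{d_S}\le\frac12<B_s.$$
So (13) holds, and machine $s$ is null. By downward induction, $Q=0$.

*Case (c).* The segment $[k_0,L+1)$ satisfies (13) with $s=1$. Hence machine 1 is null, and in particular the first row of $Q$ is zero. The arrival rate enters (7) and (8) only through $\lambda q_{1j}$, so $Q$ is also a weak solution at the rate $\lambda'$.

The proof of case (a) used the hypothesis on $\sum_s1/v_s$ only to show that $k_0$ is null, which we already know. The rest of that proof applies at $\lambda'$, and gives $Q=0$. □

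## 7 The Exact Losses of the Performance LP and the Monotone LP

We now combine Theorems 3, 4(i) and 6. Call a line *stable up to capacity* if, at every arrival rate within capacity, every stationary non-idling policy is stable with a geometrically converging exponential moment. By Theorem 3(i), every $\mathcal L_\eta$ with $\eta>0$ has this property.

The first consequence is that Theorem 1 cannot be extended to any vector of loads with sum above one, even among such lines.

**Theorem 7** *Let $S\ge2$, and let $\rho_1,\dots,\rho_S\in(0,1)$ satisfy $\sum_s\rho_s>1$. There is a line with $S$ machines and $10S$ buffers that is stable up to capacity, has these loads at $\lambda=1$, and has an unbounded Performance LP at $\lambda=1$.*

**Proof.** Number the machines so that $\rho_1\le\dots\le\rho_S$. Choose $c>0$ small enough that $\sum_s\rho_s/T_s>1$, and put $v_s:=T_s/\rho_s$. At $\lambda=1$ the loads are as required, and $\sum_s1/v_s>1$.

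The spare speeds $d_s=T_s(1/\rho_s-1)$ are positive and strictly decreasing. With $\theta:=d_S/(4Sd_1)$, the rate $\lambda=1$ is ordered. By Theorem 6(a), $\mathcal L_0$ has no nonzero weak solution. By Theorem 4(i), (2) is infeasible for $\mathcal L_\eta$ for all small $\eta>0$. □

Next we measure the cost of the sign restrictions.

**Theorem 8** *Let $S\ge2$ and $0<\epsilon<1-1/S$. There is a line with $S$ equally loaded machines and $10S$ buffers with the following properties.*

*(i) The Performance LP is bounded for every $\rho<1$.*

*(ii) For every $\rho\in[1/S+\epsilon,1)$, no solution of (2) satisfies (3). Hence the Monotone LP is unbounded, and the Drift LP has no non-negative solution.*

**Proof.** Take $\mathcal L_\eta$ with $c=0$, $v_s=1$ and $\theta=1/(4S)$. Then $\rho_s=\lambda$ and $d_s=1-\lambda$ for all $s$, so Theorem 3(ii) gives (i).

Let $\lambda_0:=1/S+\epsilon$. By Theorems 6(b) and 4(i), for small $\eta$ there is no solution of (2) and (3) at $\lambda_0$. A solution of (2) and (3) at a larger rate would be one at $\lambda_0$, since its first row is non-negative. □

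When the loads are equal, boundedness of the Performance LP does pass to smaller arrival rates. Indeed, (9) then gives $\sum_s\beta_{sj}\le\gamma_j$. For fixed $Q$, the left side of (2) is therefore an affine function of the arrival rate which is non-positive at $0$ and negative at $\lambda$. It is thus negative on $(0,\lambda]$.

A slight imbalance can destroy this property, because the spare speeds may then coincide at only one arrival rate.

**Theorem 9** *Let $S\ge2$, $\rho^*\in(0,1)$ and $0<\epsilon<1-1/S$. There is a line with $S$ machines and $10S$ buffers, stable up to capacity, whose Performance LP is*

*(i) bounded for all $\rho$ in an open interval containing $\rho^*$, and*

*(ii) unbounded for every $\rho\in[1/S+\epsilon,1)$ with $|\rho-\rho^*|\ge\epsilon$.*

**Proof.** Take $\mathcal L_\eta$ with
$$c:=\min(\epsilon,1/S),\qquad\theta:=\frac1{4S},\qquad v_s:=\rho^*T_s+(1-\rho^*)T_1.$$
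Then $T_s\le v_s\le T_1=v_1$, so $\rho=\rho_1=\lambda$. The spare speeds are
$$d_s(\lambda)=(\rho^*-\lambda)T_s+(1-\rho^*)T_1. \tag{14}$$
They coincide at $\lambda=\rho^*$, so (2) is feasible there by Theorem 3(ii). For the same $Q$, the left sides of (2) stay negative at nearby rates. This proves (i) for every $\eta>0$.

For (ii), consider the compact set
$$\Lambda:=\{\lambda\in[1/S+\epsilon,\,1]:\ |\lambda-\rho^*|\ge\epsilon\}.$$
For $\lambda\in\Lambda$ we have $\lambda\sum_s1/v_s\ge(1+S\epsilon)/T_1>1$.

If $0<\lambda<\rho^*$, the spare speeds (14) are positive and strictly decreasing in $s$, and $d_1/d_S\le T_1<2$. So every such rate is ordered. If $\rho^*<\lambda\le1$, they are strictly increasing in $s$. Hence Theorem 6(a) or 6(c) applies at each $\lambda\in\Lambda$, and $\mathcal L_0$ has no nonzero weak solution there.

Suppose (2) were feasible for $\mathcal L_{\eta_n}$ at rates $\lambda_n\in\Lambda\setminus\{1\}$, with $\eta_n\to0$. A subsequence of $\lambda_n$ converges in $\Lambda$, and Theorem 4(i) gives a contradiction. So (ii) holds for all small $\eta$. □

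For a given line, let $\lambda_C$ be the arrival rate at which $\rho=1$. Among the rates below $\lambda_C$, define three suprema:

- $\lambda_M$, over the rates at which the Monotone LP is bounded;
- $\lambda_P$, over the rates at which the Performance LP is bounded;
- $\lambda_G$, over the rates at which all stationary non-idling policies are stable.

Theorem 1 above and Theorem 12 of [4] give
$$\lambda_C/S\le\lambda_M\le\lambda_P\le\lambda_G\le\lambda_C.$$
The line of Theorem 8 has $\lambda_P=\lambda_C$ and $\lambda_M\le(1/S+\epsilon)\lambda_C$. The line of Theorem 9 with $\rho^*=1/S$ has $\lambda_G=\lambda_C$ and $\lambda_P\le(1/S+\epsilon)\lambda_C$. Letting $\epsilon\to0$ gives the exact worst cases.

**Theorem 10** *For every $S\ge2$,*
$$\sup\frac{\lambda_P}{\lambda_M}=\sup\frac{\lambda_G}{\lambda_P}=S,$$
*where the suprema are over all re-entrant lines with $S$ machines. They are unchanged if only lines with $10S$ buffers are allowed.*

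## 8 Systems With Auxiliary Constraints: The Last Buffer First Serve Policy

One might hope that the loss disappears once the LP describes a single well-behaved policy. Consider the Last Buffer First Serve (LBFS) policy. Its Performance LP has the extra constraints $z_{ij}=0$ for $\sigma(i)=\sigma(j)$ and $i<j$. By Theorem 13 of [4], the dual constraints are (2) with the first maximum restricted to $i\ge j$. We refer to these as (2′).

We use two known facts, both valid for $\rho<1$.

The first concerns the LBFS fluid model. From every $x(0)\ge0$ it has a Lipschitz solution $x(t)\ge0$, and this solution reaches zero in finite time (Dai and Weiss [7]). For almost every $t$ it satisfies $\dot x=\nu(w(t))$, where $w(t)$ devotes machine $\sigma(j)$ entirely to buffers $i\ge j$ whenever $x_j(t)>0$. If $Q$ satisfies (2′), then $x^TQx$ is non-increasing along such a solution, so $x(0)^TQx(0)\ge0$. Thus every solution of (2′) is copositive.

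The second is that stability of the fluid model gives LBFS a finite first moment (Dai and Meyn [16]). Its Performance LP is therefore feasible, by Theorem 13 of [4]. By Theorem 1, it is bounded when $\sum_s\rho_s<1$.

**Theorem 11** *Let $S\ge2$, $0<M_1<\dots<M_S$, and $1/\sum_sM_s<\lambda_0<1/M_S$. Consider the line with route $1,\dots,S,1,\dots,S$ and*
$$m_s=\eta,\qquad m_{S+s}=M_s-\eta,\qquad\text{for }1\le s\le S.$$
*For all sufficiently small $\eta>0$, its LBFS Performance LP is unbounded at every $\lambda\in[\lambda_0,1/M_S)$. In particular, given $\epsilon>0$, the $M_s$ and $\eta$ can be chosen so that it is unbounded for all $\rho\in[1/S+\epsilon,1)$.*

**Proof.** Suppose instead that (2′) has solutions for a sequence $\eta_n\to0$, at rates $\lambda_n\in[\lambda_0,1/M_S)$. Scale them so that $\max|q_{ij}|=1$. Define $\beta_{sj}$ as in Section 5, and $\gamma_j$ with the minimum restricted to $i\ge j$. Then (8) holds, and (7) holds except possibly for the pairs $(i,j)=(s,S+s)$. Columns $j\le S$ satisfy all of (7), so they have $\gamma_j\ge0$ by (9).

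For every $j$ we have $-\lambda_n\le\gamma_j\le2\mu_{S+\sigma(j)}$, and (8) then bounds the $\beta_{sj}$. Passing to a subsequence, we obtain a nonzero copositive $Q$ satisfying the same inequalities for $\eta=0$ and some $\lambda\in[\lambda_0,1/M_S]$. We will show that $Q=0$.

Evaluating the quadratic form at $e_j+te_k$ for small $t\ge0$ shows that
$$q_{jj}\le0\quad\text{implies}\quad q_{jj}=0\ \text{ and }\ q_{kj}\ge0\text{ for all }k. \tag{15}$$

*Buffers $1,\dots,S$ are null.* The proof of Theorem 5 with $N=S$ uses (7) only in the columns $j\le S$ and for the pairs $(k,S+k+1)$. It uses Theorem 4(ii) only in the columns $j\le S$. All of these are available, and $\lambda\sum_sM_s>1$. So $\gamma_j=0$ for $j\le S$. By Theorem 4(ii) these columns are non-positive, and by (15) they are zero.

The first row of $Q$ is now zero, so (8) becomes
$$\sum_{s\ne\sigma(j)}\beta_{sj}\le\gamma_j\quad\text{for all }j. \tag{16}$$
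Consequently, a buffer $j>S$ is null as soon as $q_{S+1,j}=0$ and $\gamma_j\le0$. For then (16) makes $\gamma_j$ and all $\beta_{sj}$ zero. By (7), column $j$ is non-increasing from row $S+1$ to row $L+1$, and it vanishes at both ends.

*Buffer $S+1$ is null.* Since $S\ge2$, (7) holds for the pair $(S,S+1)$, and gives $q_{S+1,S+1}\le q_{S,S+1}=0$. By (15), $q_{S+1,S+1}=0$ and $q_{S+2,S+1}\ge0$. Now (7) for the pair $(S+1,S+1)$ gives $M_1\gamma_{S+1}\le0$, as required.

*The remaining buffers are null.* Let $j=S+s$ with $2\le s\le S$, and suppose $j+1$ is null, as it is for $s=S$. Sum (7) over $S+1\le i\le j$, and use (16):
$$0=q_{S+1,j}-q_{j+1,j}\ge M_s\gamma_j-\sum_{r<s}M_r\beta_{rj}\ge(M_s-M_{s-1})\gamma_j.$$
So $\gamma_j\le0$, and $j$ is null. Downward induction gives $Q=0$, a contradiction.

For the last assertion, note that $\rho=\lambda M_S$, and that $M_S/\sum_sM_s$ is arbitrarily close to $1/S$ when the $M_s$ are nearly equal. □

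## 9 Concluding Remarks

In the worst case, the Performance LP certifies no higher a load factor than the total work argument of Theorem 1. This is so even on lines that are stable up to capacity, and even for the LBFS policy. At the same time, the removal of sign restrictions in [4] can extend the certified range from load factors near $1/S$ to the whole of capacity. Theorems 2 and 9 also show that bisection on the arrival rate can miss the largest rate that the Performance LP certifies.

Several questions remain. Our values of $\eta$ come from a compactness argument, and the examples have very different service rates at the same machine. It would be useful to know the worst-case losses when the ratio of these rates is bounded, and in particular when each machine has a single rate. We have also shown that the set of arrival rates with a bounded Performance LP can be disconnected, but we do not know how many components it can have for a given number of machines.
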